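# Skewed alternating projection neural networks: three dimensions are critical

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an unclocked analog neural network, each interconnect has its own propagation delay. We determine how much relaxation is needed to withstand this skew. For any symmetric network in ordinary space, with delays proportional to distance, a single matrix inequality is necessary and sufficient for convergence under all neuron characteristics. Consequently, the alternating projection neural network (APNN) converges once its relaxation time reaches the time a signal needs to cross it, whatever the library, the layout and the number of neurons. A bound of the same order holds in smooth inhomogeneous media. Three is the largest dimension with this property. For $N$ library vectors, the worst-case relaxation time has exact order $N^{(d-3)/(2d-2)}$ in dimension $d\ge3$, and $N^{1/2}$ for arbitrary wiring. We also bound the convergence rate and the effects of feedback noise and random path errors.

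*Keywords.* Content-addressable memories; propagation skew; relaxation; Hopfield networks; noise.

## 1. Introduction

The homogeneous APNN stores $N$ library vectors in a projection matrix and recalls one of them from a subset of clamped neurons. Oh, Marks and Sarr [1] interpret its relaxed form as gradient descent, and analyze its speed and noise sensitivity under synchronous operation. The network was also intended for skewed operation [2] and for optical hardware [3]. In an unclocked processor, each neuron sees every other neuron as it was one time of flight ago. No two neurons then see the same state, and the descent argument fails. This paper asks how slowly the neurons must respond for it to be restored.

The same question arises for every symmetric analog network. Without delay, such networks converge [4, 5], and their contraction rates can be bounded from the spectrum of the interconnect matrix [6]. One common delay is tolerated if it is small relative to the inverse norm of that matrix [7, 8]. For unequal delays, the explicit criteria we know of fall into three groups.

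- Some assume that each delay is a sending time plus a receiving time [9]. Distances do not have this form.
- Some use only the moduli of the weights [9, 10]. The same is true of the corresponding bounds for neural fields with distance-dependent delays [11, 12].
- Some add one matrix norm for each distinct delay [8].

There are also many numerical tests for individual networks [13]. For a dense APNN, passing to moduli loses a factor of order $\sqrt N$, which suggests that a large memory must be slow.

We show that in physical space it need not be. Theorem 1 gives an exact convergence criterion for nonlinear symmetric networks in three dimensions, and the relaxation time it demands does not grow with network size. Theorem 2 extends the size independence to inhomogeneous media. Theorem 3 shows that it fails in every dimension above three, and finds the exact order of the failure. Theorems 4 and 5 treat speed and noise.

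Several tools are borrowed. The frequency-domain energy argument follows Popov [14] and the theory of Volterra equations [15]. The facts on distance matrices and radial positive definite functions are Schoenberg's [16, 17]. The exponent $(d-1)/2$ in Appendix B is the familiar loss in $L^1$ estimates for the wave equation [18]. We also use two estimates of Hörmander [19, 20] and one of Tropp [21], each stated where it is needed.

## 2. Preliminaries

### 2.1. Skewed operation

We follow the notation of [1]. The $L\times N$ library matrix is $F$, and $T=F(F^{\mathrm T}F)^{-1}F^{\mathrm T}$. A library vector $f$ has clamped part $f^P$ and floating part $f^Q$, where $P+Q=L$. The rows of $T$ belonging to the floating neurons are $[T_3\ \ T_4]$. We assume that the clamped rows of $F$ have full column rank. Then

$$f^Q=T_3f^P+T_4f^Q,\qquad T_4\succeq0,\qquad \|T_4\|<1,\qquad \operatorname{rank}T_4\le N .$$

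Norms are Euclidean or spectral unless marked otherwise. The Frobenius norm is $\|\cdot\|_F$, and $\circ$ is the entrywise product.

The relaxed iteration of [1] moves the state a fraction $\theta$ of the way to its update. Give it the clock period $\theta\tau$, let $\theta\to0$, and let a signal take time $D_{ij}\ge0$ to travel from neuron $j$ to neuron $i$. The floating states then obey

$$\tau\dot s_i(t)=-s_i(t)+\eta_i\Big(b_i+\sum_jW_{ij}\,s_j(t-D_{ij})\Big),\qquad W=T_4,\quad b=T_3f^P. \tag{1}$$

We call $\tau>0$ the *relaxation time*. The threshold $\eta_i$ projects onto a closed interval containing $f^Q_i$, which may be the whole line. Write $\mathcal B$ for the product of these intervals and $\Delta=\max D_{ij}$. Initial histories are continuous and lie in $\mathcal B$, so $s(t)$ remains in $\mathcal B$. The APNN *converges* if $s(t)\to f^Q$ from every such history.

### 2.2. Relation to energy minimizing networks

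For an arbitrary real symmetric $Q\times Q$ matrix $W$, consider the delayed Hopfield network

$$\tau\dot u_i(t)=-u_i(t)+b_i+w_i\,g_i(u_i(t))+\sum_jW_{ij}\,g_j(u_j(t-D_{ij})). \tag{2}$$

The *neuron characteristics* are the real biases $b_i$, the real self-connections $w_i$, and the functions $g_i$. Each $g_i$ is nondecreasing with Lipschitz constant at most one. A larger common gain can be absorbed into the weights. For $t\ge\Delta$, the arguments of the $\eta_i$ in (1) satisfy (2) with $g=\eta$ and $w=0$.

We call $(W,D,\tau)$ *absolutely convergent* if, for all neuron characteristics, every bounded solution of (2) approaches the set of equilibria. When the $g_i$ are bounded, all solutions are bounded. When the equilibria are also isolated, each solution then tends to one of them.

Define

$$H_{ij}(\omega)=W_{ij}\int_0^{D_{ij}}e^{-\mathrm i\omega r}\,dr,\qquad \Gamma=\sup_{\omega\in\mathbb R}\|H(\omega)\|,\qquad M(\omega)=\tau I+\tfrac12\big[H(\omega)+H(\omega)^*\big].$$

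For symmetric delays,

$$M_{ij}(\omega)=\tau\delta_{ij}+W_{ij}\,\frac{\sin\omega D_{ij}}{\omega}. \tag{3}$$

**Lemma 1.** *(a) Suppose $M(\omega)\succ0$ for every $\omega>0$, as holds when $\tau>\Gamma$. Then $(W,D,\tau)$ is absolutely convergent. If $W=T_4$, the APNN converges.*

*(b) Suppose $D$ is symmetric and $M(\omega)$ is not positive definite for some $\omega>0$. Then (2) has a nonconstant periodic solution for some neuron characteristics with bounded $g_i$.*

The proof is in Appendix A.

## 3. Properties of the skewed network

### 3.1. Convergence in three dimensions

We measure length by travel time and place the neurons at distinct points $p_i$.

**Theorem 1.** *Let $p_i\in\mathbb R^3$ and $D_{ij}=\|p_i-p_j\|$, and let $W$ be symmetric. Then $(W,D,\tau)$ is absolutely convergent if and only if*

$$\tau I+W\circ D\succeq0. \tag{4}$$

*If $W=T_4$ and (4) holds, the APNN converges.*

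The matrix in (4) is the friction matrix obtained by expanding (2) to first order in the delays, at maximal gain. In three dimensions, this approximation gives the exact criterion for delays of any size.

**Corollary 1.** *If the neurons lie in a ball of radius $R$, then (4) holds whenever*

$$\tau\ge\sqrt2\,R\,[\lambda_{\max}(W)-\lambda_{\min}(W)].$$

*In particular, every APNN in such a ball in $\mathbb R^3$ converges when $\tau\ge\sqrt2R$.*

Let $|W|$ denote the matrix of moduli of the weights. Theorem 1, applied to $-|W|$, shows that a test for absolute convergence using only these moduli must require $\tau\ge\||W|\circ D\|$. This has order $R\sqrt N$ when $Q$ is comparable to $L$, most weights have size $\sqrt N/L$, and most distances are comparable to $R$. Corollary 1 removes the factor $\sqrt N$.

Criterion (4) is special to Euclidean geometry.

**Lemma 2.** *Let $D$ be symmetric, with zero diagonal and positive entries elsewhere. If (4) implies absolute convergence for every symmetric $W$, then $D$ is the distance matrix of points in some Euclidean space.*

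These three statements are proved in Appendix A.

### 3.2. Inhomogeneous media

Size independence requires neither straight rays nor symmetric delays. Let neuron $j$ emit at $p'_j$ and neuron $i$ receive at $p_i$. We model a smooth medium by a compact Riemannian manifold without boundary, whose geodesic distance is the travel time. Let $\iota$ be its injectivity radius, and put

$$a_d=\max\Big\{0,\ \frac{d-3}{2(d-1)}\Big\}.$$

**Theorem 2.** *Let the medium have dimension $d\ge3$, let $D_{ij}=\operatorname{dist}(p_i,p_j')$, and suppose $\Delta\le\min(1,\iota/5)$. If $\operatorname{rank}W\le N$, then*

$$\Gamma\le C\,\Delta\,\|W\|\,N^{a_d},$$

*where $C$ depends only on the medium. In $\mathbb R^d$, the same bound holds for every $\Delta$, with $C$ depending only on $d$.*

The proof is in Appendix B. Since $a_3=0$, Lemma 1 gives convergence in a three-dimensional medium whenever $\tau>C\Delta\|W\|$.

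### 3.3. The effect of library size on relaxation

Let $\tau_d(N)$ be the least number such that every APNN with at most $N$ library vectors, laid out in a unit ball of $\mathbb R^d$, converges for all $\tau>\tau_d(N)$. The number of neurons is unrestricted. Define $\tau_\infty(N)$ in the same way for arbitrary symmetric delays bounded by 2.

**Theorem 3.** *For fixed $d\ge2$, as $N\to\infty$,*

$$\tau_d(N)=\Theta(N^{a_d}),\qquad \tau_\infty(N)=\Theta(N^{1/2}).$$

*The lower bounds are attained by networks with $\|T_4\|\le\frac12$ that have exponentially growing solutions.*

The proof is in Appendix C. The orders are as follows.

| Layout | $d=2,3$ | $d=4$ | $d=5$ | $d=7$ | arbitrary wiring |
|---|---|---|---|---|---|
| Relaxation time | $1$ | $N^{1/6}$ | $N^{1/4}$ | $N^{1/3}$ | $N^{1/2}$ |

Under synchronous operation, the unstable networks would at least halve their error at each iteration. Their failure is therefore due to skew alone.

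The last column shows that knowing $\|T_4\|$ and the largest delay cannot give a size-independent guarantee. The first assertion of Corollary 1 holds in every dimension, so Theorem 3 and Lemma 1 also show that Theorem 1 is false in $\mathbb R^4$.

## 4. Noise characteristics

### 4.1. Convergence rate with feedback noise

Add a measurable disturbance $n_i(t)$ to the argument of $\eta_i$ in (1), and let $\mu=1-\|T_4\|$.

**Theorem 4.** *Suppose $\tau\ge\max(5\Gamma,\Delta)$, the initial history is constant, and $\|n(t)\|\le\nu$. Then*

$$\|s(t)-f^Q\|\le\frac{\|s(0)-f^Q\|}{\sqrt\mu}\,e^{-\mu t/(32\tau)}+\frac{8\nu}{\mu}.$$

In three dimensions, $\tau$ can be a fixed multiple of $\Delta$. The time constant is then of order $\Delta/\mu$. For $\mu\le\frac12$, this is also the order for a clocked APNN that waits for its slowest signal at each iteration. The factor $1/\mu$ in the noise term matches the synchronous gain for static feedback noise [1].

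For a bipolar library, take $s(0)=0\in\mathcal B$ and $\nu\le\mu/16$. The right side is less than one when

$$t>\frac{16\tau}{\mu}\ln\frac{4Q}{\mu},$$

and then $\operatorname{sign}s(t)=f^Q$. Thus the finite-time recall established in [1] survives skew.

### 4.2. Random path errors

Travel times in hardware are inexact. Independent errors cost at most a logarithmic factor.

**Theorem 5.** *Let $D^0$ be as in Theorem 2 with $d=3$, and let $\Delta_0$ be its largest entry. Let $D_{ij}=D^0_{ij}+\xi_{ij}$, where the $\xi_{ij}$ are iid in $[0,\delta]$. For fixed $W$ and $Q\ge2$, with probability at least $1-1/Q$,*

$$\Gamma\le C\|W\|\big(\Delta_0+\delta\sqrt{\ln Q}\big),$$

*where $C$ depends only on the medium.*

Both theorems are proved in Appendix D.

## 5. Conclusion

In ordinary space, one matrix inequality decides whether a symmetric network with propagation delays converges for all neuron characteristics. An unclocked APNN needs a relaxation time of only the order of its crossing time, however large its library. In higher dimensions, or with arbitrary wiring, the worst-case relaxation time grows as a power of the library size, and we have found that power.

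These results concern constant delays and continuous-time neurons. They do not cover delays rounded to clock ticks or paths through caustics. The best constants in Theorem 3 remain open.

## Appendices

## A. Proofs of the convergence criteria

### A.1. An energy inequality

Define the causal operator

$$(\mathcal Dz)_i(t)=\sum_jW_{ij}\int_{t-D_{ij}}^tz_j(r)\,dr .$$

Its Fourier multiplier is $H$, so its norm on $L^2$ is $\Gamma$. For locally Lipschitz $v$,

$$\sum_jW_{ij}v_j(t-D_{ij})=(Wv-\mathcal D\dot v)_i(t).$$

**Lemma A.1.** *Let $v$ and a scalar function $E$ be locally Lipschitz on $[0,\infty)$. Suppose that, for almost every $t\ge\Delta$,*

$$\dot E\le-\tau\|\dot v\|^2-\dot v^{\mathrm T}\mathcal D\dot v. \tag{5}$$

*Put $z_t=\dot v\,1_{[\Delta,t]}$. Then*

$$E(t)+\frac1{2\pi}\int\hat z_t(\omega)^*M(\omega)\hat z_t(\omega)\,d\omega$$

*is bounded above for $t\ge2\Delta$.*

**Proof.** On $[\Delta,t]$ we have $\mathcal D\dot v=\mathcal Dz_t+\mathcal D(\dot v1_{[0,\Delta]})$. The last term vanishes after time $2\Delta$, so it contributes a constant to the integral of (5). Hence $E(t)+\int(\tau\|z_t\|^2+z_t^{\mathrm T}\mathcal Dz_t)$ is bounded above. Parseval's identity finishes the proof. □

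We now check (5) for both models. For (2), put $v=g(u)$ and

$$E=\sum_i\Big[(u_i-b_i)v_i-\int_0^{u_i}g_i(r)\,dr-\tfrac12w_iv_i^2\Big]-\tfrac12v^{\mathrm T}Wv .$$

Then $\dot E=-\dot v^{\mathrm T}(\tau\dot u+\mathcal D\dot v)$. The assumptions on $g_i$ give $\dot u_i\dot v_i\ge\dot v_i^2$ almost everywhere, and (5) follows.

For (1), we include the disturbance of Section 4.1 for later use. Put

$$x=s-f^Q,\quad A=I-T_4,\quad E=\tfrac12x^{\mathrm T}Ax,\quad q=\tau\dot s,\quad e=\mathcal D\dot s-n .$$

Equation (1) says that $s+q$ is the projection of $s-Ax-e$ onto $\mathcal B$. Therefore

$$(Ax+e+q)^{\mathrm T}(s+q-y)\le0\qquad\text{for all }y\in\mathcal B. \tag{6}$$

Taking $y=s$ gives

$$\tau\dot E\le-\|q\|^2-e^{\mathrm T}q. \tag{7}$$

When $n=0$, this is (5) with $v=s$.

### A.2. Proof of Lemma 1

(a) Let $u$ be a bounded solution of (2). Then $E$, $v$ and $\dot v$ are bounded. The matrix $M(\omega)$ is continuous, tends to $\tau I$ at infinity, and satisfies $M(-\omega)=\overline{M(\omega)}$. It is therefore uniformly positive definite on $|\omega|\ge\epsilon$, for each $\epsilon>0$. By Lemma A.1,

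$$\sup_t\int_{|\omega|\ge\epsilon}\|\hat z_t\|^2\,d\omega<\infty .$$

Choose a Schwartz function $k$ with $\hat k=1$ on $[-1,1]$, and let $k_\epsilon(r)=\epsilon k(\epsilon r)$. Then $z_t-k_\epsilon*z_t$ is bounded in $L^2$, uniformly in $t$.

Put $V(r)=v(\max(r,\Delta))$. Letting $t\to\infty$ and using Fatou's lemma gives $\dot V-k_\epsilon*\dot V\in L^2$. Also, $k_\epsilon*\dot V=\dot k_\epsilon*V$ is bounded by $C\epsilon$, with $C$ independent of $\epsilon$. Thus, for each $a>0$,

$$\limsup_{t\to\infty}\|v(t+a)-v(t)\|\le Ca\epsilon .$$

Since $\epsilon$ is arbitrary, these increments tend to zero.

Write (2) as $\tau\dot u=-u+y(t)$. The input $y$ is bounded, and its increments over fixed time intervals tend to zero. Up to a decaying term, $u$ is an exponential average of $y$, so $u-y\to0$. Moreover,

$$y-b-(\operatorname{diag}w+W)g(u)\to0 .$$

Every limit point of $u$ is therefore an equilibrium, which proves absolute convergence.

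For the APNN, (7) and Lemma A.1 bound $x^{\mathrm T}Ax$. Hence $s$ is bounded, and so is the associated solution $u$ of (2). The map $u\mapsto b+T_4\eta(u)$ is a contraction with fixed point $f^Q$, so this is the only equilibrium. Thus $u\to f^Q$, and $\tau\dot s=-s+\eta(u)$ gives $s\to f^Q$.

(b) Since $M(\omega)\to\tau I$, continuity gives $\omega>0$ and a real $z\ne0$ with $M(\omega)z=0$. Scale $z$ so that all $|z_i|\le1$, and set $b=0$. Where $z_i=0$, take $g_i=0$. Elsewhere, let $g_i$ be the projection onto $[-1,1]$, and choose $w_i$ so that

$$z_i=w_iz_i+\sum_jW_{ij}\cos(\omega D_{ij})z_j .$$

For these neurons, $u_i=z_i\cos\omega t$ solves (2). The cosine terms agree by the choice of $w_i$, and the sine terms agree by (3). Each remaining neuron has zero output and obeys a stable scalar linear equation with periodic forcing. We give it the periodic solution of that equation. □

### A.3. Proof of Theorem 1

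Let $S_{ij}(\omega)=\sin(\omega D_{ij})/(\omega D_{ij})$, with $S_{ii}=1$. By (3),

$$M(\omega)=(\tau I+W\circ D)\circ S(\omega). \tag{8}$$

Let $m$ be uniform on the unit sphere of $\mathbb R^3$. By Archimedes' theorem, $m^{\mathrm T}(p_i-p_j)$ is uniform on $[-D_{ij},D_{ij}]$. Hence

$$c^*S(\omega)c=\mathbb E\,\Big|\sum_jc_je^{-\mathrm i\omega m^{\mathrm T}p_j}\Big|^2\ge0 .$$

This is the only place where the dimension is used.

We claim that $S(\omega)\succ0$ for $\omega>0$. Suppose the sum vanishes on the sphere. Choose orthonormal $m_1,m_2$ with the numbers $m_1^{\mathrm T}p_j$ distinct, and set $m=m_1\sin\phi+m_2\cos\phi$. The sum is entire in $\phi$, so it also vanishes at $\phi=\mathrm iy$. There, its $j$th term has modulus $|c_j|\exp(\omega m_1^{\mathrm T}p_j\sinh y)$. If $c\ne0$, one term dominates as $y\to\infty$, a contradiction.

Now assume (4), and write $S(\omega)=\lambda I+S'$ with $\lambda>0$ and $S'\succeq0$. The matrix in (4) has diagonal entries $\tau$. The Schur product theorem and (8) give $M(\omega)\succeq\lambda\tau I$, so Lemma 1(a) applies.

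Conversely, absolute convergence implies $M(\omega)\succ0$ for all $\omega>0$, by Lemma 1(b). Letting $\omega\to0$ gives (4). □

### A.4. Proof of Corollary 1

For a real unit vector $x$, put $Y_{ij}=x_iD_{ij}x_j$. A Euclidean distance matrix is negative semidefinite on the vectors whose entries sum to zero [16]. Thus $Y$ has at most one positive eigenvalue. Call it $\lambda$, with $\lambda=0$ if there is none.

Since $\operatorname{tr}Y=0$, the negative eigenvalues sum to $-\lambda$. Taking the center of the ball as origin,

$$\lambda^2\le\|Y\|_F^2=\sum_{i,j}x_i^2x_j^2\|p_i-p_j\|^2\le2\sum_ix_i^2\|p_i\|^2\le2R^2 .$$

Therefore

$$x^{\mathrm T}(W\circ D)x=\operatorname{tr}(WY)\ge-\sqrt2R\,[\lambda_{\max}(W)-\lambda_{\min}(W)].$$

For the APNN, the bracket is less than one. □

### A.5. Proof of Lemma 2

Take $W_{ij}=\tau/D_{ij}$ for $i\ne j$. Every entry of the matrix in (4) is then $\tau$, so (4) holds. Identity (8) gives $M(\omega)=\tau S(\omega)$, and Lemma 1(b) shows that this is positive definite. If $c$ is real and $\sum c_i=0$, then

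$$0\le c^{\mathrm T}S(\omega)c=-\frac{\omega^2}6\sum_{i,j}c_ic_jD_{ij}^2+O(\omega^4).$$

Hence $\sum c_ic_jD_{ij}^2\le0$ for all such $c$. This is Schoenberg's criterion for a Euclidean embedding [16]. □

## B. Proof of Theorem 2

### B.1. Factorization of kernels

Say that a kernel $k$ has *cost at most $K$* if $\|[W_{ij}k(p_i,p_j')]\|\le K\|W\|$ for all matrices and all points. Costs are subadditive.

Suppose $k(x,y)=\sum_l\alpha_l(x)\beta_l(y)$. The matrix above is then $\sum_l\operatorname{diag}(\alpha_l)W\operatorname{diag}(\beta_l)$. By the Cauchy–Schwarz inequality, the cost is at most $\sup_x\|\alpha(x)\|_{\ell^2}\sup_y\|\beta(y)\|_{\ell^2}$.

Let $\varphi_l$ be a real orthonormal eigenbasis of the Laplacian, with $-\nabla^2\varphi_l=\lambda_l^2\varphi_l$. Expand a smooth $k(\cdot,y)$ in this basis. For any positive weight $h$, the cost is at most

$$\sup_x\Big(\sum_l\frac{\varphi_l(x)^2}{h(\lambda_l)^2}\Big)^{1/2}\ \sup_y\big\|h\big(\sqrt{-\nabla^2}\big)k(\cdot,y)\big\|_{L^2}. \tag{9}$$

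We estimate the first factor by the following consequence of Hörmander's theorem on the spectral function [19]. Uniformly in $x$ and $j\ge0$,

$$\sum_{j\le\lambda_l<j+1}\varphi_l(x)^2\le C(1+j)^{d-1}. \tag{10}$$

### B.2. Kernels on one length scale

Let $\varrho=\operatorname{dist}(x,y)$ and $0<r\le2\Delta$. On the shell $r/2\le\varrho\le2r$, we have $\varrho\le4\iota/5$, so $\varrho^2$ is smooth. With derivatives taken in $x$, it follows that $|\nabla\varrho|=1$ and $|\nabla^{(j)}\varrho|\le C_jr^{1-j}$. The shell has volume at most $Cr^d$.

Call $a(x,y)$ an *amplitude* if it is supported in this shell and $|\nabla^{(j)}a|\le C_jr^{-j}$ for all $j\ge0$.

**Lemma B.1.** *An amplitude has cost at most $C$. If $\omega r\ge1$, then $a\,e^{-\mathrm i\omega\varrho}$ has cost at most $C(\omega r)^{(d-1)/2}$.*

**Proof.** For the first claim, take $h(\lambda)=(1+r^2\lambda^2)^d$. By (10), the first factor in (9) is at most $Cr^{-d/2}$. The second is at most $Cr^{d/2}$.

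For the second claim, let $\Lambda=(r/\omega)(\nabla^2+\omega^2)$. Because $|\nabla\varrho|=1$,

$$\Lambda\big(a\,e^{-\mathrm i\omega\varrho}\big)=\Big(\frac r\omega\nabla^2a-2\mathrm ir\,\nabla\varrho\cdot\nabla a-\mathrm ir\,a\,\nabla^2\varrho\Big)e^{-\mathrm i\omega\varrho}.$$

The expression in parentheses is again an amplitude, uniformly for $\omega r\ge1$.

Choose $h$ so that $h(\sqrt{-\nabla^2})=(1+\Lambda^2)^d$. The second factor in (9) is then at most $Cr^{d/2}$. Since $|\lambda^2-\omega^2|/\omega\ge|\lambda-\omega|$ and $r\le2$, inequality (10) bounds the square of the first factor by

$$C\sum_{j\ge0}\frac{(1+j)^{d-1}}{[1+r^2(j-\omega)^2]^{2d}}\le C\Big(\frac{\omega^{d-1}}r+r^{-d}\Big)\le\frac{C\omega^{d-1}}r .$$

Multiplying the two factors proves the claim. □

### B.3. Summation over scales

Choose a smooth $\chi$, supported in $(\frac12,2)$, with $\sum_{r\in2^{\mathbb Z}}\chi(\varrho/r)=1$ for $\varrho>0$. For $0\le\varrho\le\Delta$ and $\omega>0$,

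$$1-e^{-\mathrm i\omega\varrho}=\sum_{r\in2^{\mathbb Z},\ r\le2\Delta}\chi(\varrho/r)\big(1-e^{-\mathrm i\omega\varrho}\big).$$

A term with $\omega r\le1$ is $\omega r$ times an amplitude, so it costs at most $C\omega r$. Any other term costs at most $C(\omega r)^{(d-1)/2}$. Summing and dividing by $\omega$ gives

$$\|H(\omega)\|\le C\Delta\|W\|(1+\omega\Delta)^{(d-3)/2}.$$

We also have $\|H(\omega)\|\le2\|W\|_F/\omega\le2\sqrt N\|W\|/\omega$. Use the first bound when $\omega\Delta\le N^{1/(d-1)}$ and the second otherwise. Each gives $C\Delta\|W\|N^{a_d}$. Negative frequencies follow by conjugation, and $\omega=0$ by continuity.

In $\mathbb R^d$, rescale so that $\Delta=1$ and map the points into the flat torus $\mathbb R^d/(10\mathbb Z)^d$. This preserves all the $D_{ij}$, and $\iota=5$. Since $\Gamma$ scales linearly with the delays, the last assertion follows. □

## C. Proof of Theorem 3

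### C.1. Upper bounds

The bound on $\tau_d$ follows from Theorem 2 and Lemma 1(a), with the plane regarded as a subset of $\mathbb R^3$. For arbitrary delays bounded by 2, we use $\Gamma\le2\|T_4\|_F\le2\sqrt N$.

### C.2. Construction of an unstable library

**Lemma C.1.** *Take two groups of $n$ floating neurons, with zero self-delays and with delay $t_{jl}$, in both directions, between neuron $j$ of the first group and neuron $l$ of the second. Suppose that, for some $\omega>0$, the matrices*

$$K_1=[e^{-\mathrm i\omega t_{jl}}],\qquad K_2=[e^{-2\mathrm i\omega t_{jl}}]$$

*have norm at most $B\sqrt n$. If*

$$1+\tau\omega\le\frac{\sqrt n}{8B}, \tag{11}$$

*then some APNN with these delays, with $N=2n$ and $\|T_4\|\le\frac12$, has an exponentially growing solution.*

**Proof.** For an $n\times n$ matrix $X$, write $X^\sharp=\begin{bmatrix}0&X\\X^{\mathrm T}&0\end{bmatrix}$. For complex $\zeta$ with $|\zeta|\le\rho:=1/(8B\sqrt n)$, put

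$$W_\zeta=\tfrac14I+\big(\zeta\overline{K_1}+\bar\zeta K_1\big)^\sharp .$$

This matrix is real and symmetric, and $0\preceq W_\zeta\preceq\frac12I$. It is the block $T_4$ for the library

$$F=\begin{bmatrix}(I-W_\zeta)^{1/2}\\W_\zeta^{1/2}\end{bmatrix},$$

whose columns are orthonormal and whose clamped block is invertible.

Use no thresholds. The error in (1) then has a complex solution $ze^{\lambda t}$, with $z\ne0$, exactly when

$$\Phi_\lambda(\zeta):=\det\big[(1+\tau\lambda)I-W_\zeta\circ[e^{-\lambda D_{ij}}]\big]=0 .$$

Let $J$ be the all-ones matrix and $c=\frac34+\mathrm i\tau\omega$. Then

$$\Phi_{\mathrm i\omega}(\zeta)=\det\big(cI-\zeta J^\sharp-\bar\zeta K_2^\sharp\big).$$

The normal matrix $cI-\zeta J^\sharp$ has eigenvalues $c$ and $c\pm n\zeta$. On the circle $|\zeta|=\rho$, their moduli are at least $\frac14$ by (11), whereas $\|\bar\zeta K_2^\sharp\|\le\frac18$. We can therefore shrink the last term to zero without the determinant vanishing on the circle.

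It follows that $\Phi_{\mathrm i\omega}$ has the same winding number there as $c^{2n-2}(c^2-n^2\zeta^2)$, namely two. The winding number is unchanged for $\lambda=\sigma+\mathrm i\omega$ with $\sigma>0$ small. Hence $\Phi_\lambda$ vanishes at some $\zeta$ inside the circle. The real part of $ze^{\lambda t}$ is the required error. □

### C.3. Arbitrary wiring

Let $n$ be odd, let $\omega=2\pi$, and let $t_{jl}$ be one plus the fractional part of $jl/n$. Both $K_1$ and $K_2$ are $\sqrt n$ times a unitary Fourier matrix, so $B=1$. Condition (11) allows $\tau$ of order $\sqrt n$. Taking the largest odd $n\le N/2$ gives the lower bound on $\tau_\infty(N)$.

### C.4. Euclidean layouts

Let $k=d-1$, and let $\omega$ be a positive integer. Let $x_1,\dots,x_n$ be the $n=\omega^k$ points of $\{0,1/\omega,\dots,1-1/\omega\}^k$. Place the two groups at $(x_j,0)$ and $(x_l,1)$. Then

$$t_{jl}=\phi(x_j,x_l),\qquad\phi(x,y)=\sqrt{1+\|x-y\|^2}.$$

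We show that $B$ can be chosen to depend only on $d$.

Hörmander's theorem [20] states the following. Let $\phi$ be real and smooth, let $a\in C_0^\infty(\mathbb R^{2k})$, and suppose $\det(\partial_x\partial_y\phi)\ne0$ on the support of $a$. Then the operator with kernel $a\,e^{-\mathrm i\omega\phi}$ has norm at most $C\omega^{-k/2}$ on $L^2(\mathbb R^k)$. Our phase qualifies, because $|\det(\partial_x\partial_y\phi)|=\phi^{-k-2}$.

To pass to the grid, apply the identity

$$G(x)=\omega\int_x^{x+1/\omega}\big[G(r)-(x+1/\omega-r)G'(r)\big]\,dr$$

in each of the $2k$ variables of $G=e^{-\mathrm i\omega\phi}$. For vectors $\alpha,\beta$, this expresses $\sum_{j,l}\alpha_j\beta_lG(x_j,x_l)$ as a sum of $4^k$ terms

$$\omega^{2k}\iint U(x)V(y)\,\omega^{-|\gamma|}\partial^\gamma G(x,y)\,dx\,dy,\qquad\gamma\in\{0,1\}^{2k}.$$

Here $U$ and $V$ are supported in the unit cube, with $\|U\|_{L^2}\le\omega^{-k/2}\|\alpha\|$ and $\|V\|_{L^2}\le\omega^{-k/2}\|\beta\|$.

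Each $\omega^{-|\gamma|}\partial^\gamma G$ is $G$ times a polynomial in $1/\omega$ with fixed smooth coefficients. Insert a cutoff equal to one on $[0,1]^{2k}$, and apply Hörmander's theorem to each coefficient. We obtain

$$\|K_1\|\le C\omega^{2k}\omega^{-k}\omega^{-k/2}=C\sqrt n .$$

The same argument with phase $2\phi$ bounds $K_2$.

For large $\omega$, Lemma C.1 now gives instability whenever

$$\tau\le c\,\frac{\sqrt n}{\omega}=c\,n^{(d-3)/(2d-2)}.$$

The layout lies in a ball of radius $\sqrt d/2$, so rescaling to the unit ball changes only $c$. The clamped neurons can be placed anywhere in the ball.

For $d\ge3$, take the largest $\omega$ with $2\omega^{d-1}\le N$. For $d=2$, fix one sufficiently large $\omega$. In both cases $\tau_d(N)\ge c_dN^{a_d}$ for large $N$. □

## D. Noise analysis

### D.1. Proof of Theorem 4

Since the history is constant, (6) and (7) hold for almost every $t\ge0$, with $\dot s=0$ at negative times. Also $\mu I\preceq A\preceq I$.

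Taking $y=f^Q$ in (6), and then using $E\ge\mu\|x\|^2/2$, gives

$$2E\le\|x\|\big(2\|q\|+\|e\|\big)+\tfrac14\|e\|^2\le E+\frac{(2\|q\|+\|e\|)^2}{2\mu}+\tfrac14\|e\|^2 .$$

Hence $\mu E\le4\|q\|^2+\frac54\|e\|^2$. By (7), $\tau\dot E\le-\frac12\|q\|^2+\frac12\|e\|^2$. Together these yield

$$\tau\dot E+\frac\mu{16}E\le-\tfrac14\|q\|^2+2\|\mathcal D\dot s\|^2+2\nu^2. \tag{12}$$

Let $\kappa=\mu/(16\tau)$. If $\Delta=0$, then $\mathcal D=0$. Otherwise, divide $[0,t]$ into consecutive intervals of length $\Delta$, the last possibly shorter. On each interval, $\mathcal D\dot s$ depends only on $\dot s$ in that interval and the preceding one. Therefore

$$\int_0^te^{\kappa r}\|\mathcal D\dot s\|^2dr\le2e^{2\kappa\Delta}\,\Gamma^2\int_0^te^{\kappa r}\|\dot s\|^2dr\le\frac3{25}\int_0^te^{\kappa r}\|q\|^2dr ,$$

where we used $2\kappa\Delta\le\frac18$ and $\tau\ge5\Gamma$.

Multiply (12) by $e^{\kappa r}$ and integrate. Since $6/25<1/4$, the skew term is absorbed, and

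$$E(t)\le e^{-\kappa t}E(0)+32\nu^2/\mu .$$

The theorem follows from $\mu\|x\|^2\le2E\le\|x\|^2$. □

### D.2. Proof of Theorem 5

Assume $\delta>0$. Let $H^0$ correspond to $D^0$, and put $\psi(\omega)=\mathbb Ee^{-\mathrm i\omega\xi_{11}}$. Then

$$\mathbb EH(\omega)=\psi(\omega)H^0(\omega)+\frac{1-\psi(\omega)}{\mathrm i\omega}\,W .$$

By Theorem 2, this has norm at most $(C\Delta_0+\delta)\|W\|$.

The matrix $Z=H-\mathbb EH$ has independent centered entries, with

$$|Z_{ij}|\le|W_{ij}|\min(\delta,2/|\omega|),\qquad|\partial_\omega Z_{ij}|\le|W_{ij}|\,\delta(\Delta_0+\delta). \tag{13}$$

We use the matrix Hoeffding inequality [21]. If $X_l$ are independent centered Hermitian matrices of size $m$, with $X_l^2\preceq A_l^2$ for fixed $A_l$, then

$$\Pr\Big[\lambda_{\max}\Big(\sum_lX_l\Big)\ge y\Big]\le m\exp\Big(-\frac{y^2}{8\|\sum_lA_l^2\|}\Big).$$

Apply it to $\begin{bmatrix}0&Z\\Z^*&0\end{bmatrix}$, with one summand for each entry of $Z$. Every row and column of $W$ has norm at most $\|W\|$, so we can take $\|\sum A_l^2\|\le\delta^2\|W\|^2$. For each fixed $\omega$, it follows that

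$$\|Z(\omega)\|\le8\delta\|W\|\sqrt{\ln Q}$$

except with probability $2Q^{-7}$. With probability at least $1-1/Q$, this holds at all the frequencies $\omega=j/(\delta\sqrt Q)$, $0\le j\le Q$.

Finally, use (13) and $\|W\|_F\le\sqrt Q\|W\|$. Between adjacent frequencies in this list, $Z$ changes by at most $(\Delta_0+\delta)\|W\|$. For $\omega\ge\sqrt Q/\delta$, its norm is at most $2\delta\|W\|$. Negative frequencies follow by conjugation. □
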